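# Worst-Case Steady State of Projected Maximum Total Correntropy Filtering with a Zero Tap: A Two-Thirds Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum total correntropy (MTC) filter identifies an errors-in-variables system while discounting samples with a large residual. In Gaussian noise its predicted steady-state mean square deviation (MSD) is proportional to the step size $\mu$. We determine how much of this survives when every channel contains impulses of unknown law at rate $c$. We assume independent white Gaussian regressors, a system with a zero tap, and weights projected onto a suitable box around the true system. For a fixed kernel width, small $\mu$, and $c$ at most a small multiple of $\mu$, the worst-case MSD has exact order $\mu+c/\sqrt\mu$. Over all kernel widths and normalized step sizes $\mu\le1/3$ with time constant at most $\exp(c^{-2/9})$, the best worst-case MSD has exact order $c^{2/3}$. The lower bound needs only two-component Gaussian mixture noise. In a local limit, in which the box shrinks slowly and $c\log(1/\mu)=o(\mu)$, we obtain the MSD with exact constants. In that limit, at equal Gaussian MSD, the best fixed kernel width is $1/\sqrt2$ times the standard deviation of the background input noise. Finally, clipping one vector in the update lowers the worst-case MSD to $O(\mu+c^2)$.

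*Keywords:* adaptive filtering, maximum total correntropy, impulsive noise, lower bound, kernel width

## 1. Introduction

In an errors-in-variables (EIV) problem, both the input and the output of an unknown system are measured in noise. The gradient-descent total least squares filter [1] is designed for this setting, but it is sensitive to impulses. Wang, He, Wang and Chen [2] multiplied its update by a Gaussian function of the normalized residual, obtaining the maximum total correntropy (MTC) algorithm. For Gaussian noise they derived a steady-state mean square deviation (MSD) proportional to the step size $\mu$. For impulsive noise they gave a qualitative argument and simulations, and they left the choice of kernel width open.

Later work extended the method to networks [3], and to other kernels and generalized Gaussian noise [4]. Like [2], these analyses replace the gradient noise at the current weight by its value at the true weight. For the batch correntropy estimate in a scalar EIV model, an error bound that allows arbitrarily large outliers is given in [5].

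The closest ideas come from robust statistics. The MTC criterion defines an orthogonal regression M-estimate in the sense of Zamar [6]. It is well known that weighting by the residual leaves the influence of a large regressor unbounded, and Cheng and Van Ness [7] constructed bounded-influence EIV estimates. For batch regression estimates based on residuals alone, contamination at rate $c$ forces a bias of order $\sqrt c$ [8], hence a squared error of order $c$.

We show that the adaptive filter suffers a larger loss, which comes from its own fluctuations. The weight of a zero tap fluctuates on the scale $\sqrt\mu$, so it is within $\mu$ of zero for a fraction $\sqrt\mu$ of the time. An input impulse of size $1/\mu$ arriving at such a time produces an ordinary residual. It passes the kernel and moves the weight by order one, and recovery takes about $1/\mu$ steps. This suggests an extra MSD of $c/\sqrt\mu$, which *grows* as the step size is reduced. Freezing the gradient noise at the true weight removes this mechanism from the analysis.

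For independent white Gaussian regressors, a system with a zero tap, and weights projected onto a box (assumptions A1–A4 below), we prove the following.

i) The worst-case MSD is at least of order $c^{2/3}$ for every kernel width and every $\mu\le1/3$, unless the time constant exceeds $\exp(c^{-2/9})$. This holds for a class of exponentially decaying kernels.

ii) The bound is attained. For fixed width, small $\mu$ and small $c/\mu$, the worst-case MSD has order $\mu+c/\sqrt\mu$.

iii) In a local limit with $c\log(1/\mu)=o(\mu)$, the MSD formula of [2] acquires an explicit extra term for each zero tap. This term determines the optimal kernel width in that limit.

iv) A clipped update with the same $O(L)$ cost, where $L$ is the filter length, achieves $O(\mu+c^2)$.

Section 2 reviews the algorithm. Section 3 proves the lower bound, and Section 4 gives the upper bound and the exact formula. Section 5 treats the clipped algorithm, and Section 6 concludes.

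## 2. Brief review of MTC adaptive filtering

The observations are
$$\tilde x(i)=x(i)+u(i)\in\mathbb R^L,\qquad \tilde y(i)=h^Tx(i)+v(i).$$
The background input and output noises have variances $\sigma_i^2$ and $\beta\sigma_i^2$, with $\beta>0$ known. We set $\sigma_i=1$. The general case follows by replacing the step size $\mu$, the kernel width $\sigma$ and the input level $\sigma_x$ by $\mu\sigma_i^2$, $\sigma/\sigma_i$ and $\sigma_x/\sigma_i$.

For a weight vector $w$, put
$$N=\sqrt{\beta+\|w\|^2},\quad \varepsilon=\frac{\tilde y-w^T\tilde x}{N},\quad \hat x=\tilde x+\frac{\varepsilon w}{N},\quad \psi(\varepsilon)=\varepsilon K(\varepsilon/\sigma).$$
The next weight is
$$w^+=\Pi(w+\Delta),\qquad \Delta=\mu\,\psi(\varepsilon)\,\hat x/N, \tag{1}$$
where $\Pi$ is the projection onto a box $\mathcal B$. For $K(t)=\exp(-t^2/2)$, the increment $\Delta$ is exactly that of [2, Eq. (15)]. We make the following assumptions.

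**A1** The entries of $x(i)$ are $\mathcal N(0,\sigma_x^2)$ with $\sigma_x>0$. All entries of $x(i)$, $u(i)$ and $v(i)$ are independent, across channels and over time.

**A2** Each $u_j(i)$ has law $(1-c)\mathcal N(0,1)+cQ$, and $v(i)$ has law $(1-c)\mathcal N(0,\beta)+cQ_o$. The laws $Q$ and $Q_o$ are arbitrary.

**A3** $K$ is continuous and even, and $k^{-1}\mathbf 1_{|t|\le1}\le K(t)\le k\exp(-|t|)$ for some $k$.

**A4** $\mathcal B$ is a product of compact intervals with $h$ in its interior. No endpoint of these intervals is zero, and $\beta+w^Th>0$ on $\mathcal B$.

A3 covers the Gaussian kernel and, for each fixed value of its parameter, the logistic kernel of [4]. Every sufficiently small box around $h$ satisfies A4. So does a slight enlargement of the box with corners $0$ and $h$. The lower bound uses only the first sentence of A4.

A draw from $Q$ or $Q_o$ is an *impulse*. A step without impulses is *clean*, and $E_0$ denotes expectation over a clean step with $w$ fixed. Recursion (1) is a Feller chain on a compact set, so it has a stationary law. Writing $\langle\cdot\rangle$ for the average under any such law, we have
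$$\big\langle E[F(w^+)-F(w)\mid w]\big\rangle=0 \tag{2}$$
for every continuous $F$. Put $V=\|w-h\|^2$. The steady-state MSD is $D=\langle V\rangle$. The worst-case MSD $D^*$ is its supremum over $Q$, $Q_o$ and the stationary laws.

Throughout, $0<\mu\le1/3$ and
$$s=\sqrt\mu,\qquad p=\min(1,\sigma),\qquad A=\mu p^3,\qquad q=V/N^2 .$$
The positive constants $a$ and $C$ may change from line to line. These, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $L,h,\beta,\sigma_x,k$ and $\mathcal B$. In Sections 4 and 5 they may also depend on a fixed $\sigma$. The next lemma is proved in Appendix A.

**Lemma 1.** *Fix $w\in\mathcal B$.*

*(a) Suppose that all noises are centered Gaussian, with variances at least their background values. Let $S$, $X_j$ and $X_o$ be the standard deviations of $\varepsilon$, $\tilde x_j$ and $v$. Then $S\ge1$. Given $\varepsilon$, the variable $\tilde x_j$ is Gaussian, with mean at most $X_j|\varepsilon|/S$ in modulus and standard deviation between $X_jX_o/(NS)$ and $X_j$.*

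*(b) In a clean step, $S^2=1+\sigma_x^2q$ and $\hat x=\varepsilon\kappa+\xi$. Here $\xi$ is a centered Gaussian vector independent of $\varepsilon$, and $\kappa=-\sigma_x^2(w-h-qw)/(NS^2)$. Moreover,*
$$E_0\Delta=-\alpha(w)(w-h-qw),\qquad \alpha(w)=\frac{\mu\sigma_x^2E_0[\varepsilon\psi(\varepsilon)]}{N^2S^2}\asymp A, \tag{3}$$
$$E_0|\Delta_j|^n\lesssim p(\mu p)^n\quad(1\le n\le6),\qquad P_0(\mu p\le|\Delta_j|\le2\mu p)\gtrsim p. \tag{4}$$

In view of (3), we call $1/A$ the *time constant*.

**Remark 1.** Without projection there is no finite worst-case bound. Fix $c,\mu,\sigma,R>0$, and take $Q=\mathcal N(0,M^2)$ and $Q_o=\mathcal N(0,\beta M^2)$. A stationary law with $D\le R$ has at least half its mass on $\{V\le2R\}$, and it satisfies $\langle E\|\Delta\|^2\rangle\le4R$. On that set, an impulse in all channels gives $S\asymp M$. Lemma 1(a) then gives $E\|\Delta\|^2\gtrsim M^2/M$, with a constant independent of $M$. This is a contradiction for large $M$.

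## 3. Lower bound on the steady-state MSD

Define
$$\ell=\log\frac1A\ge1,\qquad \gamma=\frac1{\sqrt\mu}\max\Big\{\frac1\sigma,\ \min\Big(\sigma,\frac1{\sqrt\mu}\Big)\Big\}\ge\frac1{\sqrt\mu}.$$

**Theorem 1.** *Assume A1–A4 and $h_1=0$. There is $a_0>0$ such that the following holds for all $\mu\le1/3$ and all $\sigma>0$. Let $M=1/(\mu p)$, $Q=\mathcal N(0,M^2)$ and $Q_o=\mathcal N(0,\beta M^2)$. If $c\gamma\le a_0\ell^{-3}$, then every stationary law has $D\gtrsim\mu+c\gamma$. Consequently, for every $c\in[0,1]$,*
$$D^*\gtrsim\mu+\min\{c\gamma,\ \ell^{-3}\}. \tag{5}$$

This is the Gaussian mixture model of [2, Section 5], with the outlier variance chosen against the filter. A noise with impulse rate $c'<c$ also satisfies A2 with rate $c$, so (5) follows from the first assertion. We prove that assertion below, taking $a_0$ small enough that a step is clean with probability at least $1/2$.

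### 3.1. Effect of one impulse

Write $z=w_1$ and $d=\Delta_1$, and put
$$\omega=\min(\mu\sigma,s),\qquad \rho=\sqrt{z^2+\omega^2},\qquad m=\omega/\rho .$$
Then $A\le\mu p\le\omega\le s$ and $\gamma=p\omega/(As)$. The function $m$ is a smoothed indicator of the zone $|z|\le\omega$, in which impulses pass the kernel. The next lemma is also proved in Appendix A.

**Lemma 2.** *Use the noise of Theorem 1, fix $w\in\mathcal B$, and condition on the set of channels that contain an impulse. If this set consists of input 1 alone, then*
$$E\min(1,d^2)\gtrsim p\,m^3. \tag{6}$$
*For every set of channels,*
$$E\min\Big(1,\frac{|d|}{s+|z|}\Big)\lesssim\gamma A\Big(1+\frac{\ell s}{\rho}\Big). \tag{7}$$

### 3.2. Time spent near zero

We first show that a filter with small MSD visits the zone often. As in Tanaka's formula for local time, we use a test function with a smoothed corner at the origin:
$$f(z)=\int_\omega^{\rho}\phi(t)\,dt,\qquad \phi(t)=\frac{t^{-1/\ell}}{s+t}.$$
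The factor $t^{-1/\ell}$ supplies extra concavity, which will absorb the impulses.

Since $\omega\ge\exp(-\ell)$, we have $\phi(t)\le3/(s+t)$ for $t\ge\omega$. On $\mathcal B$ we have $\phi(\rho)\asymp1/(s+\rho)$ and $0\le f\lesssim\ell$. The function
$$|\phi'(t)|=\phi(t)\Big(\frac1{\ell t}+\frac1{s+t}\Big)\le\frac{2\phi(t)}t$$
is decreasing and satisfies $|\phi'(3t)|\ge|\phi'(t)|/27$. For all real $z$,
$$f''(z)=\frac{m^2\phi(\rho)}{\rho}-(1-m^2)|\phi'(\rho)|\le\frac{9m^3}{\omega s}-|\phi'(\rho)| .$$

Consider a clean step. Projection cannot increase $f$, and
$$f(z+d)-f(z)=f'(z)d+d^2\int_0^1(1-\theta)f''(z+\theta d)\,d\theta .$$
We always have $m(z+\theta d)\le m(z)(1+|d|/\omega)$. When $|d|\le2\mu p$, we also have $\rho(z+\theta d)\le3\rho(z)$. By (4), the expectation of the second term is therefore at most
$$CA\frac s\omega m^3-aA\mu|\phi'(\rho)| .$$
For the first term, (3) gives $E_0d=-\alpha(1-q)z$, while $0\le zf'(z)=z^2\phi(\rho)/\rho\le3$. Hence
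$$f'(z)E_0d\le-aA\,z^2\phi(\rho)/\rho+CAV .$$
Now
$$\frac{z^2\phi(\rho)}\rho+\mu|\phi'(\rho)|\gtrsim1+\frac{s}{\ell\rho},$$
by the first summand when $\rho\ge2s$ and by the second when $\rho<2s$. It follows that
$$E_0f(z^+)-f(z)\le-aA\Big(1+\frac s{\ell\rho}\Big)+CA\Big(V+\frac s\omega m^3\Big). \tag{8}$$

In any step, $f(z^+)-f(z)\le\min\{C\ell,\,3|d|/(s+|z|)\}$. Steps with impulses have probability at most $(L+1)c$. By (7), their contribution to the mean increment of $f$ is at most
$$Cc\ell\gamma A\Big(1+\frac{\ell s}\rho\Big)\le Ca_0A\Big(1+\frac s{\ell\rho}\Big).$$
For small $a_0$ this is absorbed by the negative term of (8). Then (2) yields
$$1\lesssim D+\frac s\omega\langle m^3\rangle. \tag{9}$$

### 3.3. Energy balance

Next we show that visits to the zone increase the MSD. Fix a smooth even function $g$ that is nondecreasing on $[0,\infty)$, equals $z^2$ near $0$, and is constant outside a symmetric interval contained in the first side of $\mathcal B$. Projection does not change $g$.

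Since $g''(z+\theta d)\ge g''(\theta d)-C|z|$, Taylor's formula gives
$$g(z+d)-g(z)\ge g'(z)d+g(d)-C|z|d^2 .$$
By (3) and (4), the right side has clean mean at least $-CAz^2+aA\mu-CA\mu|z|$. Applying Young's inequality to the last term,
$$E_0g(z^+)-g(z)\ge aA\mu-CAz^2. \tag{10}$$

For steps with impulses we use
$$g(z+d)-g(z)\ge a\min(1,d^2)-C|z|\min(|z|,|d|).$$
When $|d|\ge2|z|$, this follows from $|z+d|\ge|d|/2$ and $g(z)\le Cz^2$. Otherwise it follows from $|g'(t)|\le C|t|$ and $d^2\le2|z||d|$. By (7),
$$E\big[|z|\min(|z|,|d|)\big]\lesssim|z|(s+|z|)\,\gamma A\Big(1+\frac{\ell s}\rho\Big)\lesssim\gamma\ell A(\mu+z^2).$$
After multiplication by the impulse probability, this is at most $Ca_0A(\mu+z^2)$, which (10) absorbs.

An impulse in input 1 alone has probability at least $c/2$. Thus (2) and (6) give
$$D\ge\langle z^2\rangle\gtrsim\mu+\frac{cp}A\langle m^3\rangle=\mu+c\gamma\,\frac s\omega\langle m^3\rangle. \tag{11}$$
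Multiplying (9) by $c\gamma\le1$ and using (11), we get $c\gamma\lesssim D$. Together with (11), this proves Theorem 1. ∎

## 4. Steady-state performance

### 4.1. A matching upper bound

**Theorem 2.** *Assume A1–A4 and fix $\sigma$. There is $a_1>0$ such that, for $\mu\le a_1$ and $c\le a_1\mu$,*
$$D^*\lesssim\mu+c/\sqrt\mu .$$

*Proof.* We have $(w-h)^T(w-h-qw)=V(\beta+w^Th)/N^2$. So (3), (4) and A4 give
$$E_0V(w+\Delta)-V\le-a\mu V+C\mu^2, \tag{12}$$
and projection only decreases $V$. In any step, $V(w^+)-V\le V+C\min(1,\|\Delta\|^2)$.

Suppose that exactly one channel has an impulse. Whatever its value,
$$\begin{aligned}E\Delta_j^2&\lesssim\mu^2&&\text{if the channel is not input }j,\\ w_j^2\,E\Delta_j^2&\lesssim\mu^2&&\text{if it is input }j.\end{aligned} \tag{13}$$
The first bound holds because $\psi(\varepsilon)$ and $\varepsilon\psi(\varepsilon)$ are bounded. For the second, use also
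$$w_j\tilde x_j=\Big(\tilde y-\sum_{l\ne j}w_l\tilde x_l\Big)-N\varepsilon,$$
where the bracket is a centered Gaussian variable with bounded variance.

Two or more impulses occur with probability $O(c^2)$. Put $\zeta(t)=1/(1+t^2)$. For small $a_1$, identity (2) now gives
$$\mu D\lesssim\mu^2+c^2+c\sum_j\langle\zeta(w_j/\mu)\rangle. \tag{14}$$
It remains to show that $\langle\zeta(w_j/\mu)\rangle\lesssim s$. This is clear if the $j$th side of $\mathcal B$ excludes $0$. Otherwise that side contains $[-2s,2s]$ for small $\mu$.

Write $z=w_j$ and assume $h_j\ge0$; the other case is symmetric. Define a $C^1$ function $G$ by setting $G=0$ for $z\le-s$ and
$$G''(z)=\begin{cases}\mu^{-1}\zeta(z/\mu),&|z|<s,\\ -I/s,&s<z<2s,\\ 0,&z>2s,\end{cases}\qquad I=\int_{-s}^s\frac{\zeta(t/\mu)}\mu\,dt\le\pi .$$
Then $0\le G'\le\pi$, and $G'$ vanishes outside $[-s,2s]$. Hence $0\le G\le3\pi s$, and projection does not change $G$.

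By (3), $E_0\Delta_j\ge-C\mu|z|$. Taylor's formula and (4) give
$$E_0G(z^+)-G(z)\ge a\mu\,\zeta(z/\mu)\mathbf 1_{|z|\le s/2}-C\mu s-C\mu^2/s .$$
Steps with impulses contribute at least $-Ccs\ge-C\mu s$. Also $\zeta(z/\mu)\le4\mu$ for $|z|>s/2$. So (2) gives $\langle\zeta(z/\mu)\rangle\lesssim s$, as required. ∎

**Corollary 1.** *Assume A1–A4, and let $h$ have a zero tap. In the range of Theorem 2, $D^*\asymp\mu+c/\sqrt\mu$. For all small $c>0$,*
$$\inf\Big\{D^*:\ \mu\le\tfrac13,\ \sigma>0,\ 1/A\le\exp(c^{-2/9})\Big\}\asymp c^{2/3}.$$

*Proof.* In the range of Theorem 2 we have $c\gamma\lesssim\sqrt\mu\lesssim\ell^{-3}$, so (5) matches the upper bound. In the infimum we have $\ell^{-3}\ge c^{2/3}$ and $\mu+c\gamma\ge\mu+c/\sqrt\mu\ge c^{2/3}$, so (5) gives the lower bound. For the upper bound, take $\sigma=1$ and $\mu=c^{2/3}$ in Theorem 2. ∎

**Remark 2.** If $\mathcal B$ meets no coordinate hyperplane, then (14) gives $D^*\lesssim\mu$ for $c\le a_1\mu$, so order $c$ is attainable. The exponent $2/3$ is therefore caused by weights that can come close to zero.

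### 4.2. Exact MSD in a local limit

The analysis in [2] assumes that the weights stay near $h$. We impose this by taking $\mathcal B=h+[-r,r]^L$ with $r$ small, though still much larger than the Gaussian fluctuation. Let $K(t)=\exp(-t^2/2)$, let $Z$ be the number of zero taps, and put
$$N_h^2=\beta+\|h\|^2,\qquad \tau^2=\mu\,\frac{1+\sigma_x^2}{2\sigma_x^2}\Big(\frac{\sigma^2+1}{\sigma^2+2}\Big)^{3/2},\qquad D_0=\tau^2\Big(L-\frac{\|h\|^2}{(1+\sigma_x^2)N_h^2}\Big).$$
Here $D_0$ is the small-step Gaussian MSD of [2, Section 4.4]. With $\Psi(t)=t\exp(-t^2/2)$, define
$$\Theta(b)=\frac1b\int_{\mathbb R}\min\{1,b^2\Psi(t)^2\}\,dt .$$
This function extends continuously to $[0,\infty]$, with $\Theta(0)=\Theta(\infty)=0$.

**Theorem 3.** *Assume A1 and A2, with this kernel and box, and fix $\sigma$. Let $r\to0$, $\sqrt\mu/r\to0$ and $c\log(1/\mu)/\mu\to0$. Then, uniformly over $Q$, $Q_o$ and the stationary laws,*
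$$D=D_0+\frac{Z\,c\,r\,N_h^2}{2\sqrt{2\pi}\,\sigma_x^2\,\tau}\cdot\frac{(\sigma^2+1)^{3/2}}{\sigma}\int\Theta\Big(\frac{\mu\sigma|u|}{rN_h}\Big)Q(du)+o\Big(\mu+\frac{cr}{\sqrt\mu}\Big). \tag{15}$$

*Proof.* The constants in Lemma 1, (12) and (13) do not depend on small $r$. At $w=h$, the residual $\varepsilon$ is standard normal and independent of $\hat x$, whose covariance is $(1+\sigma_x^2)I-hh^T/N_h^2$. Direct integration gives
$$\alpha_h:=\alpha(h)=\frac{\mu\sigma_x^2\sigma^3}{N_h^2(\sigma^2+1)^{3/2}},\qquad E_0\|\Delta\|^2=2\alpha_hD_0,\qquad E_0\Delta_j^2=2\alpha_h\tau^2\ \text{ if }h_j=0 .$$
By continuity, these values hold throughout $\mathcal B$ up to factors $1+o(1)$.

*Step 1: the law of a zero tap near the origin.* Let $h_j=0$, $z=w_j$ and $\delta=\mu/r$, so that $\mu\ll\delta\ll\tau\asymp s$. We claim that, for every fixed $\varphi\in C^1$ with $|\varphi|+|\varphi'|=O(\zeta)$,
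$$\langle\varphi(z/\delta)\rangle=\frac{\delta}{\sqrt{2\pi}\,\tau}\Big(\int\varphi+o(1)\Big). \tag{16}$$
We use Stein's method for stationary laws; see [9] for this approach.

Let $\bar\varphi$ be the mean of $\varphi(z/\delta)$ under $\mathcal N(0,\tau^2)$. It has the form of the right side of (16). The equation $\tau^2U''-zU'=\varphi(z/\delta)-\bar\varphi$ is solved by
$$U'(z)=-\frac1{\tau^2}\int_z^\infty\big(\varphi(t/\delta)-\bar\varphi\big)\exp\Big(\frac{z^2-t^2}{2\tau^2}\Big)dt .$$
For $0\le z\le\tau$, the integral is $O(\delta)$. For $z\ge\tau$, its first factor is $O(\delta/\tau)$ and the exponential has integral at most $\tau^2/z$. For negative $z$, use the complementary integral. Thus
$$|U'(z)|\lesssim\frac{\delta}{\tau(\tau+|z|)}. \tag{17}$$

Put $W(z)=\zeta(z/\delta)+\delta/\tau$. The differential equation and its derivative $\tau^2U'''=U'+zU''+\varphi'(z/\delta)/\delta$ give
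$$|zU'|+\tau^2|U''|\lesssim W,\qquad \mu^2|U'''|\lesssim(r+|z|)W .$$
Also $W(z+t)\le(1+|t|/\delta)^2W(z)$. By (4), the third-order Taylor remainder in a clean step has mean $O(\mu rW)$. Hence
$$E_0U(z+\Delta_j)-U(z)=\alpha_h\big(\varphi(z/\delta)-\bar\varphi\big)+o(\mu)W(z).$$

Impulses and projection add only small terms. By (17), impulses contribute $O(c\log(1/\mu)\delta/\tau)=o(\mu\delta/\tau)$. For projection, let $Y=(|z+\Delta_j|-r)_+$. Projection lowers $V$ by at least $2rY$, and a step with impulses raises $V$ by at most $Lr^2$. So (2) and (12) give
$$r\langle E_0Y\rangle\lesssim\mu^2+cr^2=o(\mu r^2).$$
By (17), the mean effect of projection on $U$ in clean steps is again $o(\mu\delta/\tau)$.

Applying (2) to $U$ now gives $\langle\varphi(z/\delta)\rangle-\bar\varphi=o(\langle W\rangle)$. The choice $\varphi=\zeta$ shows that $\langle W\rangle=O(\delta/\tau)$, and (16) follows. In particular,
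$$\frac{\sqrt{2\pi}\,\tau}{\delta}\,\zeta(t)\,P(z/\delta\in dt)\ \longrightarrow\ \zeta(t)\,dt \tag{18}$$
weakly as finite measures, along any sequence of noise laws and stationary laws.

*Step 2: the energy supplied by impulses.* Let $\operatorname{clip}_r$ clip each coordinate to $[-r,r]$, and put
$$J=\big\langle E\big[\|\operatorname{clip}_r\Delta\|^2\,\mathbf 1_{\text{step not clean}}\big]\big\rangle .$$
Multiple impulses contribute $O(c^2r^2)$. By (13), single impulses contribute $O(c\mu^2)$, except through the coordinate of a zero tap hit in its own input. Both amounts are $o(crs)$.

Suppose that the zero tap $j$ is hit by an impulse of value $u$, and put $b_w=\mu\sigma u/(rN)$. Then
$$\Delta_j=rb_w\Psi(\varepsilon/\sigma)+O\big(\mu(1+|x_j|)\big),\qquad \varepsilon=\varepsilon_0-zu/N,$$
where $\varepsilon_0$ is centered Gaussian with variance $1+o(1)$. Therefore
$$E\min(r^2,\Delta_j^2)=r^2H_w(z/\delta)+O(\mu r),\qquad H_w(t)=E\min\Big\{1,\ b_w^2\,\Psi\Big(\frac{\varepsilon_0}\sigma-\frac{b_wt}{\sigma^2}\Big)^2\Big\}.$$
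Since $\Psi(t)$ and $t\Psi(t)$ are bounded, $H_w\lesssim\zeta$ uniformly in $u$.

Put $b=\mu\sigma u/(rN_h)$, and consider any subsequence along which $b\to b_\infty\in[-\infty,\infty]$. Then $H_w$ converges to a continuous function $H$, uniformly in $w\in\mathcal B$ and locally uniformly in $t\ne0$. For finite $b_\infty$, the limit is given by the same formula with $b_\infty$ and a standard normal $\varepsilon_0$. For infinite $b_\infty$, it is zero. In both cases $\int H=\sigma^2\Theta(|b_\infty|)$.

The limit measure in (18) has no atom, and $H_w/\zeta$ is bounded. Since the subsequence was arbitrary, we obtain, uniformly in $u$,
$$\langle H_w(z/\delta)\rangle=\frac\delta{\sqrt{2\pi}\,\tau}\big(\sigma^2\Theta(|b|)+o(1)\big).$$
Integrating over $u$ and summing over the zero taps gives
$$J=\frac{Zcr\mu\sigma^2}{\sqrt{2\pi}\,\tau}\int\Theta(|b|)\,Q(du)+o(crs). \tag{19}$$

*Step 3: the energy balance.* Fix $0<\eta<1/2$. The vector $w^+-h$ lies within $\sqrt V$ of $\operatorname{clip}_r\Delta$. Hence
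$$\big|V(w^+)-\|\operatorname{clip}_r\Delta\|^2\big|\le\eta\|\operatorname{clip}_r\Delta\|^2+C_\eta V. \tag{20}$$
In a clean step,
$$E_0V(w+\Delta)-V=-(2+o(1))\alpha_hV+(2+o(1))\alpha_hD_0 .$$
Since $c=o(\mu)$ and projection decreases $V$, identity (2) gives
$$D\le(1+\eta+o(1))\big(D_0+J/(2\alpha_h)\big).$$

For the reverse inequality, choose a smooth even $F$ with $F(t)=t^2$ for $|t|\le1-\eta$, with $0\le F'(t)\le2t$ for $t\ge0$, and constant for $|t|\ge1$. Put
$$V_\eta=r^2\sum_jF\big((w_j-h_j)/r\big).$$
Projection does not change $V_\eta$, and $(1-\eta)^2V\le V_\eta\le V$ on $\mathcal B$.

By (3), the first-order term of a clean step has mean at least $-(2+o(1))\alpha_hV$. Since $F''(t)\ge2-C_\eta t^2$, the remainder has mean at least
$$E_0\|\Delta\|^2-C_\eta\frac{\mu^2V+\mu^4}{r^2}=(2+o(1))\alpha_hD_0-o(\mu)V .$$
Applying (2) to $V_\eta$, and using (20) for steps with impulses, we get
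$$D\ge\big((1-\eta)^3-o(1)\big)\big(D_0+J/(2\alpha_h)\big).$$
Letting $\eta\to0$ and inserting (19) proves (15). ∎

### 4.3. Optimal kernel width

In [2, Section 5.4], kernel widths are compared after the step sizes have been adjusted to give the same Gaussian MSD. Equal $D_0$ means equal $\tau$. The supremum over $Q$ of the integral in (15) is $\max\Theta$, which does not depend on $\sigma$. If $Q$ is restricted to centered Gaussian laws, the supremum is another positive constant independent of $\sigma$.

The width therefore enters the worst case only through $(\sigma^2+1)^{3/2}/\sigma$. This factor has its unique minimum at $\sigma^2=1/2$, which gives the following result.

**Corollary 2.** *In the limit of Theorem 3, suppose that $Z\ge1$ and $cr\gtrsim\mu^{3/2}$, so that impulses affect the leading order. Among fixed kernel widths compared at equal $D_0$, the leading term of $D^*$ is uniquely minimized at*
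$$\sigma=\sigma_i/\sqrt2$$
*in the original units. The same holds for the worst case over two-component centered Gaussian mixtures.*

## 5. A clipped MTC algorithm

The loss in Theorem 1 can be avoided by bounding the regressor factor in the update, following the bounded-influence idea of [7]. Replace the increment in (1) by
$$\Delta^{\mathrm{cl}}=\mu\,\psi(\varepsilon)\operatorname{clip}_\Lambda(\hat x)/N. \tag{21}$$
The cost per step remains $O(L)$.

**Theorem 4.** *Assume A1–A4 and fix $\sigma$. For every sufficiently large fixed $\Lambda$, all $\mu\le1/3$ and all $c\le1/2$, algorithm (21) satisfies $D^*\le C_\Lambda(\mu+c^2)$.*

*Proof.* Let $R(t)=t-\operatorname{clip}_\Lambda t$, and use Lemma 1(b). Independence and symmetry give $E_0[\psi(\varepsilon)R(\xi_j)]=0$. Also,
$$|R(\varepsilon\kappa_j+\xi_j)-R(\xi_j)|\le|\varepsilon\kappa_j|\,\mathbf 1_{|\varepsilon\kappa_j|+|\xi_j|>\Lambda}\le|\varepsilon\kappa_j|\,\frac{|\varepsilon\kappa_j|+|\xi_j|}{\Lambda}.$$
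Since $\|\kappa\|\lesssim\sqrt V\lesssim1$, clipping changes the clean mean increment by at most $C\mu\sqrt V/\Lambda$. Hence (12) remains valid for large $\Lambda$.

Every increment now has norm at most $C_\Lambda\mu$. Thus (2) gives
$$0\le-a\mu D+C_\Lambda c\mu\sqrt D+C_\Lambda\mu^2,$$
which implies the claim. ∎

**Remark 3.** If $h\ne0$ and $\sigma_x$ is unknown, no estimator improves on the order $c^2$. This follows from the classical non-identifiability of the Gaussian EIV model [10]. Take $t=ac$ with $a$ small, and put $t'=t\sigma_x^2\|h\|^2/(\sigma_x^2-t)$. Consider two Gaussian models:

- input variance $\sigma_x^2$, system $h$, and noise variances $1$ and $\beta+t'$;
- input variance $\sigma_x^2-t$, system $h\sigma_x^2/(\sigma_x^2-t)$, and noise variances $1+t$ and $\beta$.

They produce the same observations, while their systems differ by order $c$. Both satisfy A2, because $\mathcal N(0,\lambda^2)\ge(1-c)\mathcal N(0,1)$ as measures whenever $1\le\lambda\le1/(1-c)$.

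## 6. Conclusion

For projected MTC with independent white Gaussian regressors and a zero tap, rare impulses of unknown law add a term of order $c/\sqrt\mu$ to the worst-case MSD. Within the tuning range of Corollary 1, the best worst-case MSD has order $c^{2/3}$, whereas the clipped update reaches order $c^2$. In the local limit the extra term is explicit, and it selects the kernel width $\sigma_i/\sqrt2$.

These results describe orders and limits for a fixed system, and the impulse amplitude in the lower bound is chosen after the filter has been tuned. We have not determined the best worst-case MSD for time constants above $\exp(c^{-2/9})$. Colored inputs and tapped-delay-line regressors are also not covered.

## Appendix A. Derivation of the Gaussian estimates

*Proof of Lemma 1.* We have $N\varepsilon=(h-w)^Tx+v-w^Tu$, so $S\ge1$. Since $v$ is independent of the other terms and of $\tilde x_j$,
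$$\operatorname{Cov}(\tilde x_j,N\varepsilon)^2\le X_j^2(N^2S^2-X_o^2).$$
Gaussian conditioning gives (a).

In a clean step, $S^2=1+\sigma_x^2q\asymp1$ and $\operatorname{Cov}(\tilde x,N\varepsilon)=\sigma_x^2(h-w)-w$. Thus
$$E_0[\hat x\mid\varepsilon]=\frac{\varepsilon}{NS^2}\big(\sigma_x^2(h-w)+(S^2-1)w\big)=\varepsilon\kappa .$$
This gives the decomposition of $\hat x$ and the formula in (3).

By A3, we have $E_0[\varepsilon\psi]\lesssim p^3$ and $E_0[|\psi|^n(1+|\varepsilon|)^n]\lesssim p^{n+1}$. For $\sigma\ge1$ these are bounds on Gaussian moments. For $\sigma<1$, bound the density of $\varepsilon$ by one and rescale. With (a), this proves the upper bounds in (3) and (4).

The event $p/2\le|\varepsilon|\le p$ has probability $\asymp p$. On it, $\varepsilon\psi\asymp p^2$, and $\Delta_j/(\mu p)$ is conditionally Gaussian with mean $O(1)$ and standard deviation $\asymp1$. This proves the lower bounds. ∎

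*Proof of Lemma 2.* If input 1 has an impulse, then $X_1\asymp M$ and $S\gtrsim1+M|z|$. If no other channel has one, then $S\asymp1+M|z|$. Checking the cases $\sigma\le1$ and $\sigma\ge1$ gives
$$\min\Big(1,\frac\sigma{1+M|z|}\Big)\asymp p\,\frac{\mu\sigma}{\mu\sigma+|z|}. \tag{A.1}$$
The right side is always $\gtrsim pm$, and it is $\asymp pm$ when $\sigma\le1/s$.

For (6), put $\sigma'=\min(\sigma,S)$. The event $\sigma'/2\le|\varepsilon|\le\sigma'$ has probability $\asymp\sigma'/S\gtrsim pm$. On it, Lemma 1(a) shows that $d$ is conditionally Gaussian with standard deviation
$$\gtrsim\mu\sigma'M/S=\sigma'/(pS)\gtrsim m .$$
Whatever its mean, such a variable satisfies $E\min(1,d^2)\gtrsim m^2$. This proves (6).

For (7), if $\sigma>1/s$ then $\gamma A=1$ and there is nothing to prove. So let $\sigma\le1/s$.

Suppose first that input 1 has no impulse. By Lemma 1(a),
$$E|d|\lesssim\mu E\big[|\psi|\,(1+|\varepsilon|/S+|\varepsilon||z|)\big]\lesssim\mu\sigma p\,(1+\sigma|z|)\le\gamma A\,(s+|z|).$$
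For $\sigma\ge1$, the middle inequality uses $|\psi|\lesssim\sigma$ and $|\varepsilon\psi|\lesssim\sigma^2$. For $\sigma<1$, it uses the density bound and rescaling as above. This gives (7).

Suppose next that input 1 has an impulse. Then
$$E\big[|d|\,\big|\,\varepsilon\big]\lesssim\mu M|\psi|(1+|\varepsilon|)\lesssim\frac{\sigma(1+\sigma)}p\exp\Big(-\frac{|\varepsilon|}{2\sigma}\Big)\lesssim\frac1\mu\exp\Big(-\frac{|\varepsilon|}{2\sigma}\Big).$$
The density of $\varepsilon$ is at most $1/S$. By Jensen's inequality and (A.1), the left side of (7) is at most a constant times
$$E\min\Big\{1,\ \mu^{-3/2}\exp\Big(-\frac{|\varepsilon|}{2\sigma}\Big)\Big\}\lesssim\ell\min(1,\sigma/S)\lesssim\ell pm=\gamma A\,\frac{\ell s}\rho .$$
This completes the proof. ∎
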